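# Exact Coverage and Its Failure under Uniform Exploration in Gaussian Process Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study noisy maximization of a function under a Gaussian Process prior. We ask whether the posterior distribution of the maximizer gives valid confidence regions for the particular function being optimized. In nonparametric regression, Cox and Freedman showed that credible regions can fail in this sense for almost every function drawn from the prior. We prove that unmodified Thompson Sampling escapes this failure. For smooth priors, including the squared exponential and all Matérn priors with $\nu>2$, credible regions for the maximizer and for the maximum have asymptotically exact coverage at almost every function with a nondegenerate interior maximum. In contrast, under Matérn priors and uniform random queries, the coverage of the credible ball for the maximizer has lower limit zero. When a fixed fraction of the queries is uniform and the rest come from Thompson Sampling, the transition between these two behaviors occurs at $\nu=2+d/2$.

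## 1 Introduction

Suppose that we want to locate
$$x^*=\arg\max_{x\in\mathcal X}f(x),$$
where $\mathcal X\subset\mathbb R^d$ and $f$ can only be evaluated with noise. Bayesian optimization places a Gaussian Process (GP) prior on $f$ and chooses each query from the current posterior. Along with an estimate of $x^*$, it returns a posterior distribution for $x^*$. Posterior uncertainty about the optimum is used to select queries (Hennig and Schuler, 2012; Hernández-Lobato et al., 2014) and to decide when to stop (Wilson, 2024).

We focus on Thompson Sampling (TS), which queries the maximizer of a posterior draw (Thompson, 1933). Most of its theory concerns regret (Russo and Van Roy, 2014; Chowdhury and Gopalan, 2017; Takeno and Iwazaki, 2026). Less is known about the uncertainty that it reports. Tuo and Wang (2022) construct conservative regions for the maximizer and the maximum, with a guarantee that averages over the prior. An experimenter who tunes one system faces one function, however, and an average over functions does not say how often the region is right for that function.

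There are two reasons to expect that it is not right often enough. The first is that the model is nonparametric. Cox (1993) and Freedman (1999) showed that the coverage of a credible ball can have lower limit zero for almost every function drawn from the prior itself. Positive results typically undersmooth the prior or enlarge the region (Knapik et al., 2011; Yang et al., 2017). This includes the work of Yoo and Ghosal (2019) on the location of a maximum.

The second reason is that the design is adaptive. Classical inference is valid when the design matrix is asymptotically deterministic, or *stable* (Lai and Wei, 1982), and Fan et al. (2025) verify this for LinUCB on the unit ball. Han (2026) shows that TS with tied optimal arms is unstable and gives nonstandard limits. Du et al. (2025) prove parametric Bernstein–von Mises theorems for adaptive data, and caution that credible sets can lose their coverage without stability.

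In this paper we show that neither difficulty prevents exact coverage for TS. Its queries cluster so tightly around $x^*$ that the nonparametric bias becomes negligible, and a translation symmetry makes the remaining error pivotal. Adaptivity is therefore what produces the coverage, and replacing some of the adaptive queries by independent uniform ones can destroy it. We know of no earlier exact coverage result for a sequential Bayesian optimization algorithm with a nonparametric prior.

Section 2 gives the setting and the two theorems. Section 3 collects preliminary results, and Sections 4 and 5 prove the theorems. We conclude in Section 6. All lemmas are proved in the Appendix.

## 2 The Algorithm and The Main Results

### 2.1 Gaussian Process Priors

Let $\mathcal X=[0,1]^d$ and let $\Pi$ be a centered GP prior. In round $t$ we query $x_t$ and observe $y_t=f(x_t)+\epsilon_t$. The errors are independent and Gaussian with known variance, which we scale to one.

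**Assumption 1.** The sample paths of $\Pi$ lie in the Hölder space $C^{2,\beta}(\mathcal X)$ for some $\beta\in(0,1)$. The vector $(f(x),\nabla f(x))$ has a nonsingular covariance at every $x$.

This holds for the squared exponential prior and for Matérn priors with $\nu>2$; see Da Costa et al. (2023) for the path regularity. A Matérn prior has spectral density of order $(1+|\omega|)^{-2\nu-d}$. Hence its reproducing kernel Hilbert space $\mathcal H$ satisfies
$$\|\chi((\cdot-z)/h)\|_{\mathcal H}\le C_\chi h^{-\nu},\qquad 0<h\le1,\tag{1}$$
for every smooth compactly supported $\chi$.

We call $f$ *regular* if its maximizer is unique and interior and $H=-\nabla^2f(x^*)$ is positive definite. The regular functions form an open subset of $C^2(\mathcal X)$, which has positive probability under the priors just named. All ties in maximization are broken by one fixed measurable rule.

### 2.2 Thompson Sampling with Uniform Exploration

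Let $\Pi_t$ be the posterior after $t$ rounds and $\mu_t$ its mean. Fix $\xi\in[0,1]$. Round $t$ has two steps.

1. Draw $f_t\sim\Pi_{t-1}$.
2. With probability $1-\xi$, query $x_t=\arg\max f_t$. Otherwise query a uniform point of $\mathcal X$.

The case $\xi=0$ is ordinary TS and $\xi=1$ is random search. The intermediate case is the $\xi$-greedy rule of Basu and Ghosh (2017), here with a fixed kernel and exact posterior draws.

### 2.3 Credible Regions

Let $\hat x_t=\arg\max\mu_t$, let $\tilde f$ denote a draw from $\Pi_t$, and fix $\alpha\in(0,1)$. The credible ball for the maximizer has center $\hat x_t$ and radius
$$\rho_t=\min\{\rho:\ \Pi_t(|\arg\max\tilde f-\hat x_t|\le\rho)\ge1-\alpha\}.$$
The credible interval $I_t$ for the maximum runs between the $\alpha/2$ and $1-\alpha/2$ quantiles of $\max\tilde f$. We write $P_f$ for probability over the noise and the algorithm when the function is fixed at $f$.

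### 2.4 Main Results

**Theorem 1.** *Suppose that either*

*(a) $\xi=0$ and Assumption 1 holds, or*

*(b) $0<\xi<1$ and $\Pi$ is Matérn with $2<\nu<2+d/2$.*

*Then for $\Pi$-almost every regular $f$ and every $\alpha\in(0,1)$,*
$$P_f(|\hat x_t-x^*|\le\rho_t)\to1-\alpha,\qquad P_f(f(x^*)\in I_t)\to1-\alpha.$$
*Moreover, under $P_f$,*
$$((1-\xi)t)^{1/4}H^{1/2}(\hat x_t-x^*)\Rightarrow\Lambda^{-1/2}Z.$$
*Here $Z\sim N(0,I_d)$, and $\Lambda$ is an independent positive definite random matrix whose law depends only on $d$.*

**Theorem 2.** *Let $\Pi$ be Matérn, and suppose that either*

*(a) $\xi=1$ and $\nu>2$, or*

*(b) $0<\xi<1$ and $\nu>2+d/2$.*

*Then for $\Pi$-almost every regular $f$, every $\alpha\in(0,1)$ and every $M<\infty$,*
$$\liminf_{t\to\infty}P_f(|\hat x_t-x^*|\le M\rho_t)=0.$$

### 2.5 Discussion

Locating $x^*$ amounts to estimating the gradient near $x^*$. Thompson queries lie at distance about $t^{-1/4}$ from $x^*$ and estimate the gradient to accuracy $t^{-1/4}$. At this scale $f$ is quadratic up to an error $o(t^{-1/2})$, which the data cannot detect. The estimation error is then asymptotically due to the noise alone.

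Uniform queries estimate the gradient with bandwidth and accuracy
$$h_t=t^{-1/(2\nu+d)},\qquad r_t=h_t^{\nu-1}.\tag{2}$$
Here the bias and the noise have the same order. The bias is fixed once $f$ is fixed, and along a sequence of sample sizes it is unusually large. The posterior relies on the more accurate source, and $r_t=o(t^{-1/4})$ exactly when $\nu>2+d/2$. In that range uniform exploration gives a smaller region, but no constant enlargement restores its coverage.

## 3 Preliminaries

Assumption 1 is in force throughout. Let $P$ be the joint law with $f\sim\Pi$. We draw the coin tosses and the uniform points in advance, and we condition on them except in Section 5. The set $S$ of Thompson rounds is then deterministic with density $1-\xi$. We write $S_t=S\cap[1,t]$.

Statements with $o$, $O$ and $\lesssim$ hold $P$-almost surely, with constants that may be random. Those involving $x^*$ hold on the event that $f$ is regular. By Fubini's theorem they also hold $P_f$-almost surely for almost every regular $f$. The notation $\tilde O$ hides a fixed power of $\log t$. A bound containing $\ell_t$ holds with $\ell_t=(\log t)^\kappa$ for every $\kappa>0$. The positive constants $c,C$ may change from line to line, and
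$$\eta_t=(\log t)^{-1/4}.$$

We write $E_t$ for expectation over $\tilde f\sim\Pi_t$, and $\mathrm{sd}_t$ for the posterior standard deviation of a linear functional, maximized over coordinates for vectors and matrices. It is computed from the posterior covariance kernel, so it can be evaluated at random points such as $x^*$. Let $\sigma_t(x)=\mathrm{sd}_t(f(x))$, and let $\Gamma_t$ be the posterior covariance of $\nabla f(x)$ evaluated at $x=x^*$. These quantities do not increase with $t$.

The first result says that the Thompson queries cluster.

**Lemma 1.** *We have $\sum_{s\in S_t}|x_s-x^*|^4=\tilde O(1)$.*

The second says that TS learns the curvature at $x^*$, although only at a logarithmic rate. Put $|g|_*=\sup_x(|\nabla g(x)|+\|\nabla^2g(x)\|)$.

**Lemma 2.** *We have $|\mu_t-f|_*\to0$ and $E_t|\tilde f-\mu_t|_*\to0$. If $\xi<1$, then, with $n$ ranging over powers of two,*
$$\mathrm{sd}_t(\nabla^2f(x^*))\lesssim\eta_t^2,\qquad\|\nabla^2(\mu_t-f)(x^*)\|=o(\eta_t),\qquad\sup_{t\ge n}|\nabla\mu_t(x^*)|\lesssim\ell_n\|\Gamma_n\|^{1/2}.$$

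The third says that Gaussian perturbations cannot concentrate near any hyperplane.

**Lemma 3.** *Let $Y_s=\bar Y_s+A_s^{1/2}g_s\in\mathbb R^d$ be adapted to a filtration. Suppose that $\bar Y_s$ and $A_s\succeq0$ are predictable, that $|\bar Y_s|+\|A_s\|\lesssim s$, and that $g_s$ is standard normal and independent of the past. Let $T_n\subset\{1,\dots,2n\}$ be deterministic with $\liminf|T_n|/n>0$. Almost surely, for all large $n$, all unit vectors $v$ and all $a\in\mathbb R$, at least half of the $s\in T_n$ satisfy*
$$|v\cdot Y_s-a|\ge\tfrac14(v^\top A_sv)^{1/2}-1/n.$$

The last result describes the uniform queries, with $h_t,r_t$ as in (2).

**Lemma 4.** *Let $\Pi$ be Matérn and $\xi>0$. There is a deterministic $C$ such that, almost surely for all large $t$, every ball $B(x,h_t)\subset\mathcal X$ contains at most $Cth_t^d$ uniform queries and satisfies $\mathrm{sd}_t(\nabla f(x))\le Cr_t$.*

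## 4 Proof of Theorem 1

### 4.1 Outline

We reduce the algorithm to a regression of pure noise on the query points, and then study that regression. In this section we use the coordinates $u=H^{1/2}(x-x^*)$, also for derivatives, so that $\nabla^2f(x^*)=-I$. Let $u_s$ be the coordinates of $x_s$, and write
$$\zeta_s:=\nabla f_s(x^*)=\nabla\mu_{s-1}(x^*)+\Gamma_{s-1}^{1/2}g_s.\tag{3}$$
Given $f$ and the past, $g_s$ is standard normal. The first step shows that a Thompson query is essentially $\zeta_s$.

**Lemma 5.** *If $\xi<1$, then $\|\Gamma_t\|\lesssim t^{-1/2}$ and*
$$\sum_{s\in S_t}|u_s-\zeta_s|^2=o(\sqrt t),\qquad\sum_{s\in S_t}|u_s|^q\lesssim\ell_t\,t^{1-q/4}\quad(0<q<4).$$

The second step removes the prior and the uniform queries. Define
$$J(g)=(g(x^*),\nabla g(x^*)),\qquad\phi_s=(1,u_s),$$
$$G_t=\mathrm{diag}(0,I_d)+\sum_{s\in S_t}\phi_s\phi_s^\top,\qquad N_t=\mathrm{diag}(t^{1/2},t^{1/4}I_d).$$

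**Lemma 6.** *Under the hypotheses of Theorem 1, the posterior law of $N_tJ(\tilde f-f)$ is Gaussian with mean and covariance*
$$N_tG_t^{-1}\sum_{s\in S_t}\phi_s\epsilon_s+o(1)\qquad\text{and}\qquad N_tG_t^{-1}N_t+o(1).$$

The third step concerns any sequence $(u_k,\epsilon_k)$ and any vector $R_0$ known at time zero. Put $W_k=\sum_{j\le k}\epsilon_j$, $m_k=k^{-1}\sum_{j\le k}u_j$, and
$$\Sigma_k=I+\sum_{j\le k}(u_j-m_k)(u_j-m_k)^\top,\qquad R_k=R_0+\sum_{j\le k}(u_j-m_k)\epsilon_j,\qquad b_k=\Sigma_k^{-1}R_k.$$

**Lemma 7.** *Suppose that*
$$u_k=b_{k-1}+\Sigma_{k-1}^{-1/2}g_k+e_k,\qquad\sum_{j\le k}|e_j|^2=o(\sqrt k)\ \text{ a.s.}\tag{4}$$
*Here $g_k\sim N(0,I_d)$ is independent of the past, and $\epsilon_k\sim N(0,1)$ is independent of the past together with $(g_k,e_k)$. Then*
$$(k^{-1/2}W_k,\ k^{1/4}b_k,\ k^{1/4}m_k,\ k^{-1/2}\Sigma_k)\Rightarrow(w,b,m,\Lambda),\tag{5}$$
*where $\Lambda\succ0$ and the limit law depends only on $d$. The vector $(w,\Lambda^{1/2}b)$ is standard normal and independent of $(\Lambda,b-m)$.*

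### 4.2 Proof of Theorem 1

Fix a regular $f$ for which Lemmas 2, 5 and 6 hold $P_f$-almost surely. Enumerate the Thompson rounds, let $k=|S_t|\sim(1-\xi)t$, and form $W_k,m_k,\Sigma_k,b_k$ from these rounds with $R_0=0$. By block inversion, the law $N(G_t^{-1}\sum\phi_s\epsilon_s,G_t^{-1})$ is the law of
$$\big(W_k/k+g_0/\sqrt k-m_k\cdot\tilde b,\ \tilde b\big),\qquad\tilde b=b_k+\Sigma_k^{-1/2}g,\tag{6}$$
where $(g_0,g)$ is standard normal.

Recall that $\|A^{1/2}-B^{1/2}\|\le\|A-B\|^{1/2}$ for positive semidefinite matrices. If $t+1\in S$, then (3) and Lemma 6 give
$$\zeta_{t+1}=b_k+\Sigma_k^{-1/2}g_{t+1}+o(t^{-1/4})(1+|g_{t+1}|).$$
Together with Lemma 5, this verifies (4). Hence (5) holds under $P_f$.

Let $D=\tilde f-f$. By Lemma 2, $|D|_*\to0$ in posterior probability. Since $f$ is regular, Taylor expansion shows that the maximizer $\tilde u$ of $\tilde f$ satisfies
$$\tilde u=\nabla D(x^*)+o(|\nabla D(x^*)|),\qquad\max\tilde f-f(x^*)=D(x^*)+(\tfrac12+o(1))|\nabla D(x^*)|^2,$$
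with the $o$ terms understood in posterior probability. Likewise, $\hat x_t$ has coordinates $\nabla\mu_t(x^*)+o(|\nabla\mu_t(x^*)|)$, and $\nabla\mu_t(x^*)=E_t\nabla D(x^*)$.

Put $Z=\Lambda^{1/2}b$ and $F(z_0,z)=z_0+\frac12|b-m+\Lambda^{-1/2}z|^2$. By Lemma 6, (5) and (6), the following limits hold jointly in distribution.

- The vector $k^{1/4}(\hat x_t-x^*)$ converges to $H^{-1/2}\Lambda^{-1/2}Z$.
- The posterior law of $k^{1/4}(\arg\max\tilde f-\hat x_t)$ converges to the law, over $g$, of $H^{-1/2}\Lambda^{-1/2}g$.
- The posterior law of $\sqrt k(\max\tilde f-f(x^*))$ converges to the law, over $(g_0,g)$, of
$$w+g_0-m\cdot(b+\Lambda^{-1/2}g)+\tfrac12|b+\Lambda^{-1/2}g|^2=F(g_0,g)-F(-w,-Z).$$

The distribution functions of $|H^{-1/2}\Lambda^{-1/2}g|$ and $F(g_0,g)$ are continuous, and strictly increasing on their supports. So the posterior quantiles converge jointly as well.

The function $F$ depends only on $(\Lambda,b-m)$. Given this pair, $(-w,-Z)$ has the same law as $(g_0,g)$ by Lemma 7. Thus $|H^{-1/2}\Lambda^{-1/2}Z|$ lies below the limiting radius with probability $1-\alpha$. Similarly, $F(-w,-Z)$ lies between the two quantiles of $F(g_0,g)$ with probability $1-\alpha$. Dominated convergence removes the conditioning on the coins and the uniform points. ∎

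## 5 Proof of Theorem 2

We move the maximizer by perturbations that the data cannot detect, as in the lower bounds of Low (1997). The additional point is that these perturbations almost preserve every set of positive prior probability.

### 5.1 The Size of the Credible Ball

We first show that
$$\lim_{L\to\infty}\limsup_{t\to\infty}P(f\text{ regular},\ \rho_t>Lr_t)=0.\tag{7}$$
If $f$ is regular, Lemma 2 gives $\hat x_t\to x^*$. Eventually $\nabla\mu_t(\hat x_t)=0$, and therefore $|\hat x_t-x^*|\lesssim|\nabla(f-\mu_t)(\hat x_t)|$. Given the data, the last vector is centered Gaussian. Lemma 4 shows that $|\hat x_t-x^*|=O_P(r_t)$ on the event that $f$ is regular.

Given the data, $f$ and $f_{t+1}$ are independent with the same law. So the same bound holds for $|\arg\max f_{t+1}-\hat x_t|$ on the event that $f_{t+1}$ is regular. By Lemma 2, the probability that $f$ is regular while $f_{t+1}$ is not tends to zero. Finally,
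$$\alpha P(f\text{ regular},\ \rho_t>Lr_t)\le P(f\text{ regular},\ |\arg\max f_{t+1}-\hat x_t|>Lr_t),$$
which proves (7).

### 5.2 Proof of Theorem 2

By monotonicity it suffices to treat one pair $(\alpha,M)$. Suppose that the conclusion fails. Then there are $\delta\in(0,1)$, an integer $t_0$ and a set $\mathcal A$ of regular functions with $\Pi(\mathcal A)>0$ such that
$$P_f(|\hat x_t-\arg\max f|\le M\rho_t)\ge\delta\qquad(f\in\mathcal A,\ t\ge t_0).\tag{8}$$
By inner regularity we may take $\mathcal A$ compact in $C^2(\mathcal X)$. Let $q=\lceil4/\delta\rceil$ and $c_1=\frac12\min_{\mathcal A}|H^{-1}\mathbf e_1|$, where $\mathbf e_1$ is the first basis vector. By (7) and Markov's inequality, we can fix $L$ such that for each large $t$,
$$P_f(2M\rho_t\ge c_1Lr_t)\le\delta/4\tag{9}$$
holds on a subset of $\mathcal A$ of measure at least $\Pi(\mathcal A)/2$.

Take a smooth $\chi$ supported in the unit ball, with $|\chi(y)|\le|y|$ everywhere and $\chi(y)=y_1$ for $|y|\le1/2$. For a small constant $\kappa\in(0,1)$ put
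$$\Psi_z(x)=Lr_t\kappa h_t\,\chi\Big(\frac{x-z}{\kappa h_t}\Big).$$
By (1), $\|\Psi_z\|_{\mathcal H}$ is bounded uniformly in $t$ and $z$. Since $\nu>2$, we also have $\|\Psi_z\|_{C^2}\to0$. Let $z=z_t(f)$ be the point of the grid $r_t\mathbb Z^d$ nearest to $x^*$, and let $f^j=f+j\Psi_z$ for $|j|<q$.

**The maximizers separate.** Uniformly over the compact set $\mathcal A$, the maximizer of $f^j$ is within $O(r_t)$ of $x^*$. It therefore lies in the region where $\Psi_z$ is linear, and
$$\arg\max f^j=x^*+jLr_tH^{-1}\mathbf e_1+o(r_t).\tag{10}$$
For large $t$ these points are at least $c_1Lr_t$ apart.

**The perturbed functions stay in $\mathcal A$.** For a measurable set $E$ and $\Psi\in\mathcal H$, the Cameron–Martin formula and the Cauchy–Schwarz inequality give
$$\Pi(E)^2\le e^{\|\Psi\|_{\mathcal H}^2}\,\Pi(E+\Psi)\,\Pi(E-\Psi).$$
Fix $j$, and apply this to the sets
$$E_z=\{f\in\mathcal A:\ z_t(f)=z,\ f+j\Psi_z\notin\mathcal A\}.$$
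By (10), every function in $E_z\pm j\Psi_z$ has its maximizer within $O(r_t)$ of $z$. Each of these two families therefore has bounded overlap as $z$ varies. For any fixed $a>0$ and large $t$, the sets $E_z+j\Psi_z$ lie in $\mathcal A^a\setminus\mathcal A$, where $\mathcal A^a$ is the $a$-neighborhood of $\mathcal A$ in $C^2$. Summing over $z$ and using Cauchy–Schwarz again,
$$\Big(\sum_z\Pi(E_z)\Big)^2\le C\,\Pi(\mathcal A^a\setminus\mathcal A),$$
with $C$ independent of $t$ and $a$. The right side vanishes as $a\to0$ because $\mathcal A$ is closed. Hence
$$\Pi(f\in\mathcal A,\ f^j\notin\mathcal A\text{ for some }j)\to0.\tag{11}$$

**The data do not detect the perturbation.** By Lemma 4, the uniform rounds contribute at most
$$Cth_t^d(Lr_t\kappa h_t)^2=CL^2\kappa^2$$
to $\sum_{s\le t}\Psi_z(x_s)^2$. In case (a) there are no other rounds. In case (b) we have $r_t\le t^{-1/4-c}$, and by Lemma 1 the Thompson rounds contribute at most
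$$L^2r_t^2\sum_{s\in S_t}|x_s-z|^2=\tilde O(r_t^2\sqrt t+tr_t^4)=o(1).$$
So we can fix $\kappa$ such that, for almost every $f\in\mathcal A$ and all large $t$,
$$P_f\Big(q^2\sum_{s\le t}\Psi_z(x_s)^2>(\delta/8)^2\Big)\le\delta/8.$$

Consider an auxiliary experiment whose observations have mean function $f^j$, but which switches to $f$ at the first query that would take the running sum above this threshold. By Pinsker's inequality its law is within $\delta/16$ of $P_f$ in total variation. It agrees with the experiment under $f^j$ unless the switch occurs, which has probability at most $\delta/8+\delta/16$. Thus the laws of the first $t$ rounds satisfy
$$\|P_{f^j}-P_f\|_{\mathrm{TV}}\le\delta/4.\tag{12}$$

By (11), for large $t$ there is an $f\in\mathcal A$ that satisfies (9) and (12) and has $f^j\in\mathcal A$ for all $j$. The events
$$\{|\hat x_t-\arg\max f^j|\le M\rho_t,\ \ 2M\rho_t<c_1Lr_t\},\qquad j=0,\dots,q-1,$$
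are disjoint by (10). By (8), (9) and (12), each has $P_f$-probability at least $\delta/2$. Since $q\delta/2>1$, this is a contradiction. ∎

**Remark.** With $h_t=t^{-1/(2\nu)}$ and $r_t=h_t^{\nu-1}$, the bound $\sum_{s\le t}\Psi_z(x_s)^2\le L^2\kappa^2$ holds for every design. The same proof then applies to every algorithm and every Matérn prior with $\nu>2$. It shows that any regions of diameter $O_P(t^{-(\nu-1)/(2\nu)})$ have coverage with lower limit zero at almost every regular function.

## 6 Conclusion

Under Thompson Sampling, credible regions for the maximizer and the maximum are asymptotically exact confidence regions at almost every regular function, with no undersmoothing or enlargement. For Matérn priors, a fixed fraction $\xi<1$ of uniform queries preserves this when $2<\nu<2+d/2$. It destroys the coverage of the maximizer when $\nu>2+d/2$.

Our results assume fixed hyperparameters and give no rate for the coverage error. They do not cover boundary maxima, priors with $\nu\le2$, or the critical case $\nu=2+d/2$ with $0<\xi<1$. We leave these questions open.

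## Appendix

We use three standard facts. By Fernique's theorem, $\|f\|_{C^{2,\beta}}$ has Gaussian tails. Since each $f_t$ has marginal law $\Pi$, we have $\|f_t\|_{C^{2,\beta}}\lesssim\log t$. By martingale convergence, $E_t\|\tilde f\|_{C^{2,\beta}}^2$, and hence $\|\mu_t\|_{C^{2,\beta}}$, is almost surely bounded.

### Proof of Lemma 1

The proof combines the discretization and log-determinant arguments of Srinivas et al. (2010) with the exchangeability used by Russo and Van Roy (2014). Counting bad rounds and localizing the information gain follow Cai et al. (2021), Iwazaki (2025) and Takeno and Iwazaki (2026).

First,
$$E\sup_x\big(|f_t(x)-f(x)|-\sigma_{t-1}(x)\log t\big)_+\le Ct^{-3}.\tag{13}$$
Indeed, given the data, $f_t(x)-f(x)\sim N(0,2\sigma_{t-1}^2(x))$. Each point of a grid of mesh $t^{-4}$ thus contributes at most $Ce^{-(\log t)^2/4}$. The function $\sigma_{t-1}$ is Lipschitz with a constant that depends only on the prior, and the Lipschitz constant of $f_t-f$ has bounded mean. This proves (13). By Borel–Cantelli, the supremum is eventually at most $1/t$.

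Second, for every design, all $t\ge2$, all $z,r$ and all $a\in(0,1]$,
$$\#\{s\le t:\ |x_s-z|\le r,\ \sigma_{s-1}(x_s)\ge a\}\le C(1+r/\sqrt a)^d\,a^{-2}\log t.\tag{14}$$
Cover the ball by cubes of side $c\sqrt a$. On each cube, $f$ is an affine function plus a remainder of prior variance at most $a^2/8$. Suppose a cube contains $m$ of the counted points, with prior covariance matrix $K$. Discarding other observations only increases variances, so $\log\det(I+K)\ge m\log(1+a^2)\ge ma^2/2$. On the other hand, $K\preceq2K_{\rm aff}+2K_{\rm rem}$, where $K_{\rm aff}$ has rank at most $d+1$. Hence
$$\log\det(I+K)\le(d+1)\log(1+Cm)+ma^2/4,$$
and (14) follows.

Now let $n$ and $h\in[n^{-1/4}/2,\sqrt d]$ be powers of two, and put $a=h^2/\log^2n$. If $s\in S\cap(n,2n]$ and $h<|x_s-x^*|\le2h$, then
$$h^2\lesssim f(x^*)-f(x_s)\le(f_s-f)(x_s)-(f_s-f)(x^*).$$
For large $n$, the consequence of (13) above forces $\max\{\sigma_{s-1}(x_s),\sigma_{s-1}(x^*)\}\ge a$. Let $N(n,h)$ count the $s\in S_{2n}$ that satisfy this inequality and $|x_s-x^*|\le2h$. Given the past data, $x_s$ and $x^*$ are exchangeable. So (14) gives
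$$EN(n,h)\le Ch^{-4}(\log n)^{d+5}.$$
By Markov's inequality and Borel–Cantelli, $\sum_hh^4N(n,h)=\tilde O(1)$. The rounds with $|x_s-x^*|\le n^{-1/4}$ contribute at most one to the sum of fourth powers over $(n,2n]$. Summing over the blocks completes the proof. ∎

### Proof of Lemma 2

Assume first that $\xi<1$, and put $\gamma_t=E_t\max\tilde f-\max\mu_t\ge0$. Since $\max\mu_t$ is a submartingale, $E\gamma_t$ does not increase. For $s\in S$, (13) gives
$$E\gamma_{s-1}\le E[\max f-f(x_s)]=E[f_s(x_s)-f(x_s)]\le(\log s)E\sigma_{s-1}(x_s)+Cs^{-3}.$$
By (14), $\sum_{s\le n}\sigma_{s-1}(x_s)\le na+Ca^{-2-d/2}\log n$ for every $a\in(0,1]$. Averaging over $s\in S_n$, we obtain $E\gamma_n\le Cn^{-3c_0}$ for some $c_0>0$. Also $E\gamma_n=E[\max f-f(\hat x_n)]$. Along powers of two, Borel–Cantelli gives
$$\gamma_n\lesssim n^{-2c_0},\qquad|\hat x_n-x^*|\lesssim n^{-c_0}.$$

Under $\Pi_n$, the variable $\tilde f(x)-\tilde f(\hat x_n)$ is $N(-\Delta,v^2)$ with $\Delta=\mu_n(\hat x_n)-\mu_n(x)\ge0$. The mean of its positive part is at least $cve^{-\Delta^2/v^2}$ and at most $\gamma_n$. So either $\Delta^2/v^2\ge c_0\log n$ or $v\lesssim n^{-c_0}$. Uniformly in $x$, and whether or not $f$ is regular,
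$$\mathrm{sd}_n(f(x)-f(\hat x_n))\lesssim\frac{\mu_n(\hat x_n)-\mu_n(x)}{\sqrt{\log n}}+n^{-c_0}.\tag{15}$$

It follows that $\mathrm{sd}_t(f(x)-f(0))\to0$ for every $x$. This also holds when $\xi=1$, because the queries are then dense. Hence $f-f(0)$ is determined by the infinite data sequence. Martingale convergence in the separable space $C^2(\mathcal X)$ gives $|\mu_t-f|_*\to0$. By Doob's inequality $\sup_t|\mu_t-f|_*$ is integrable, so dominated convergence for conditional expectations (Hunt's lemma) gives $E_t|\tilde f-\mu_t|_*\to0$.

Now let $\xi<1$ and let $f$ be regular. Eventually $\hat x_n$ is interior, so the numerator in (15) is $O(|x-\hat x_n|^2)$. A central second difference quotient at $\hat x_n$ with step $h=n^{-c_0/3}$ therefore has standard deviation $O(\eta_n^2)$. It differs from the corresponding second derivative by at most $Ch^\beta\|f\|_{C^{2,\beta}}$. By polarization and Hölder continuity, $\mathrm{sd}_n(\nabla^2f(x))\lesssim\eta_n^2$ on the segment from $\hat x_n$ to $x^*$. Monotonicity in $t$ gives the first bound.

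Let $L$ be a linear functional determined by the first $n$ rounds. Then $L(\mu_t-\mu_n)$, $t\ge n$, is a martingale closed by the conditionally Gaussian variable $L(f-\mu_n)$. By Doob's inequality, every moment of $\sup_{t\ge n}|L(\mu_t-f)|/\mathrm{sd}_n(Lf)$ is bounded by a constant. Along powers of two, Borel–Cantelli gives
$$\sup_{t\ge n}|L(\mu_t-f)|\lesssim\ell_n\,\mathrm{sd}_n(Lf).\tag{16}$$
Applying this to second derivatives at $\hat x_n$, and moving to $x^*$ by Hölder continuity, gives the second bound.

Finally, put $v_n=\mathrm{sd}_n(\nabla f(\hat x_n))$. By (16),
$$|\hat x_n-x^*|\lesssim|\nabla(f-\mu_n)(\hat x_n)|\lesssim\ell_nv_n.$$
Also $v_n\lesssim\|\Gamma_n\|^{1/2}+\eta_n^2|\hat x_n-x^*|$. Since $\eta_n^2\ell_n\to0$, we get $v_n\lesssim\|\Gamma_n\|^{1/2}$. The third bound follows from (16) and
$$|\nabla\mu_t(x^*)|\lesssim|\nabla(\mu_t-f)(\hat x_n)|+|\hat x_n-x^*|.\qquad∎$$

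### Proof of Lemma 3

For fixed $(v,a)$, the event $|v\cdot Y_s-a|<\frac14(v^\top A_sv)^{1/2}$ has conditional probability at most $1/5$. By Azuma's inequality, it occurs for at least half of the $s\in T_n$ with probability at most $e^{-cn}$. Take a union bound over an $n^{-4}$-net of $\{|v|=1,\ |a|\le n^3\}$, and apply Borel–Cantelli.

For large $n$ we have $|Y_s|\le n^2$ and $\|A_s^{1/2}\|\le n^2$ for all $s\le2n$. Rounding to the net thus costs less than $1/n$, and the case $|a|>n^3$ is immediate. ∎

### Proof of Lemma 4

Write $h=h_t$. Partition $\mathcal X$ into cubes whose side is a small constant multiple of $h$. By Chernoff's bound and Borel–Cantelli, each cube eventually contains between $cth^d$ and $Cth^d$ uniform queries. This gives the first claim.

Let $p=\lfloor\nu\rfloor$. By compactness, a polynomial of degree at most $p$ with a unit coefficient vector has absolute value at least $c$ on some ball of radius $c$ inside the unit ball. If the cubes are small enough, the Gram matrix of the monomials in $(x_s-x)/h$ over the uniform queries in $B(x,h)$ is therefore at least $cth^dI$. The local polynomial estimator $\sum a_sy_s$ of $\partial_if(x)$ is exact on polynomials of degree $p$, and its weights satisfy
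$$\sum a_s^2\le\frac C{th^{d+2}}=Cr_t^2,\qquad\sum|a_s|\le C/h.$$
Its error on the function $e^{\mathrm i\omega\cdot(\cdot-x)}$ is at most $Ch^{-1}\min\{(h|\omega|)^{p+1},h|\omega|\}$. Since $1<\nu<p+1$, the square of this error integrates against the spectral density to at most $Ch^{2\nu-2}$. The posterior variance is at most the prior mean squared error of any linear estimator, which gives the second claim. ∎

### Proof of Lemma 5

Call $s\in S$ *typical* if $|u_s|\le s^{-1/8}$ and $\|\nabla^2(f_s-f)(x^*)\|\le\eta_s$. By Lemma 1, the first condition fails $\tilde O(\sqrt t)$ times up to time $t$.

Given $f$ and the past, the matrix in the second condition is Gaussian. By Lemma 2 its mean is $o(\eta_s)$ and its standard deviation is $O(\eta_s^2)$. Its conditional failure probability is eventually at most $\exp(-(\log s)^{1/3})$. By Azuma's inequality, for every $K$,
$$\#\{s\in S_t:\ s\text{ is not typical}\}\lesssim t(\log t)^{-K}.\tag{17}$$
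In a late typical round, $\nabla f_s(x_s)=0$ and $\nabla^2f_s=-I+O(\eta_s)$ on the segment from $x^*$ to $x_s$. Hence
$$u_s=\zeta_s+O(\eta_s|\zeta_s|).\tag{18}$$

Put $p_t=\|\Gamma_t\|$. Let $n$ be a power of two, let $p=p_{2n}$, and let $v$ be a top unit eigenvector of $\Gamma_{2n}$. Using the posterior covariance kernel, define
$$\varphi(x)=p^{-1/2}\,\mathrm{Cov}_{2n}\big(f(x),\,v\cdot\nabla f(x^*)\big).$$
This function has three properties.

- Its gradient at $x^*$ is $\sqrt p\,v$.
- By Cauchy–Schwarz, Lemma 2 and Hölder continuity, its Hessian is $O(\eta_n)$ on $|u|\le n^{-1/8}$.
- It satisfies $\sum_{s\le2n}\varphi(x_s)^2\le1$. This follows from Cauchy–Schwarz, because the posterior covariance of $(f(x_s))_{s\le2n}$ has the form $K(I+K)^{-1}\preceq I$.

Apply Lemma 3 to (3), with $T_n=S\cap(n,2n]$ and $a=-\varphi(x^*)/\sqrt p$. Note that $v^\top\Gamma_{s-1}v\ge p$ on $T_n$. By (17) and the law of large numbers, at least $|T_n|/4$ of these rounds are typical, have $|g_s|\le C$, and satisfy the conclusion of Lemma 3. In those rounds $|\zeta_s|\lesssim\ell_n\sqrt{p_n}$ by Lemma 2, so (18) gives
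$$|\varphi(x_s)|\ge|\varphi(x^*)+\sqrt p\,v\cdot\zeta_s|-O(\eta_n\ell_np_n)\ge p/4-\sqrt p/n-o(p_n).$$
The third property now gives $p_{2n}\lesssim n^{-1/2}+o(p_n)$. Iterating, and using monotonicity, we get $p_t\lesssim t^{-1/2}$.

It follows that $|\zeta_s|\lesssim s^{-1/4}(\ell_s+|g_s|)$. By the law of large numbers on dyadic blocks,
$$\sum_{s\le t}|\zeta_s|^q\lesssim\ell_t\,t^{1-q/4}\quad(q<4),\qquad\sum_{s\le t}|\zeta_s|^4=\tilde O(1).$$
With (18), this proves both remaining claims for the typical rounds. By Hölder's inequality, (17) and Lemma 1, the other rounds contribute $o(t^{1-q/4})$ to $\sum(|u_s|^q+|\zeta_s|^q)$. ∎

### Proof of Lemma 6

Let $\Pi_t^U$ be the posterior given only the uniform rounds up to time $t$, with mean $\mu_t^U$. Let $K$ be the covariance of $J$ under $\Pi_t^U$, and let $\theta=J(\mu_t^U-f)$. We drop the index $t$ from $N_t$ and $G_t$. We first claim that
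$$\|N^{-1}K^{-1/2}\|\lesssim t^{-c},\qquad|K^{-1/2}\theta|=\tilde O(1).\tag{19}$$
In case (a) this is immediate, since $K$ and $\theta$ do not depend on $t$.

In case (b), we use the variational formula
$$a^\top K^{-1}a=\min\Big\{\|g\|_{\mathcal H}^2+\sum_{s\le t,\ s\notin S}g(x_s)^2:\ J(g)=a\Big\}.$$
Take for $g$ the affine function with $J(g)=a$, multiplied by a smooth cutoff at distance $h_t$ from $x^*$. By (1) and Lemma 4,
$$K^{-1}\lesssim\mathrm{diag}(h_t^{-2\nu},\,r_t^{-2}I_d).$$
We have $h_t^{-2\nu}\le t^{1-c}$. Because $\nu<2+d/2$, we also have $r_t^{-2}\le t^{1/2-c}$. This proves the first bound.

With $x^*$ replaced by a fixed point, $K^{-1/2}\theta$ is standard normal. Its norm is thus eventually at most $\log t$ on a grid of mesh $t^{-4}$. Moving from the nearest grid point to $x^*$ gives
$$|a\cdot\theta|\le(a^\top Ka)^{1/2}\log t+O(t^{-3})|a|\qquad\text{for all }a.$$
Since $K^{-1}\lesssim tI$, the second bound follows.

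Write $D=\tilde f-f$ and $\psi(x)=K^{-1}\mathrm{Cov}_t^U(J,f(x))$, and put $\psi_s=\psi(x_s)$. All sums below run over $S_t$. Under $\Pi_t^U$, the vector $J(D)\sim N(\theta,K)$ is independent of $D^\perp=D-\psi\cdot J(D)$. The density of $\Pi_t$ with respect to $\Pi_t^U$ is proportional to $\exp(-\frac12\sum(\epsilon_s-D(x_s))^2)$. So under $\Pi_t$ and given $D^\perp$, the vector $J(D)$ is Gaussian with precision
$$V=K^{-1}+\sum\psi_s\psi_s^\top.$$
Let $T_s(D)=D(x_s)-\phi_s\cdot J(D)$ be the Taylor remainder. Completing the square gives
$$\Big(K^{-1}+\sum\psi_s\phi_s^\top\Big)J(D)=K^{-1}\theta+\sum\psi_s\epsilon_s-\sum\psi_sT_s(D)+V^{1/2}g',\tag{20}$$
where $g'$ is standard normal under $\Pi_t$.

Put $\bar\phi_s=N^{-1}\phi_s$, $\bar\psi_s=N^{-1}\psi_s$, $\bar G=N^{-1}GN^{-1}$ and $\bar V=N^{-1}VN^{-1}$. We estimate the terms of (20) in turn.

*The matrices.* We have $\psi_s-\phi_s=K^{-1}\mathrm{Cov}_t^U(J,T_s)$, and $T_s$ has prior standard deviation $O(|u_s|^2)$. By (19),
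$$|\bar\psi_s-\bar\phi_s|\lesssim t^{-c}|u_s|^2.$$
Lemmas 1 and 5 give $\sum|\bar\psi_s-\bar\phi_s|^2\lesssim t^{-c}$ and $\sum|\bar\phi_s|^2\lesssim\ell_t$. Hence $\bar V$, and the rescaled matrix on the left of (20), both equal $\bar G+O(t^{-c})$.

The posterior covariance of $J(D)$ is at least $V^{-1}$. The gradient block of $\bar V^{-1}$ is therefore at most $\sqrt t\,\Gamma_t$, which is bounded by Lemma 5. Also $\bar V_{00}\to1-\xi>0$ and $\|\bar V\|\lesssim\ell_t$. Block inversion gives $\|\bar V^{-1}\|\lesssim\ell_t$, and hence $\|\bar G^{-1}\|\lesssim\ell_t$.

*The noise.* For each $t$, the function $\psi$ depends only on $f$ and the uniform design. For coefficients $a_s$ known before $\epsilon_s$ is drawn, and any deterministic $A$,
$$P\Big(\Big|\sum a_s\epsilon_s\Big|\ge A\log t,\ \sum a_s^2\le A^2\Big)\le2e^{-(\log t)^2/2}.$$
By Borel–Cantelli, $\sum\bar\phi_s\epsilon_s=\tilde O(1)$ and $\sum(\bar\psi_s-\bar\phi_s)\epsilon_s=O(t^{-c})$.

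*The bias.* By (19), $N^{-1}K^{-1}\theta=O(t^{-c})$. By Lemma 2,
$$\|T_s(D)\|_{L^2(\Pi_t)}\lesssim\eta_t|u_s|^2+|u_s|^{2+\beta}.$$
Lemmas 1 and 5 then give
$$\Big\|\sum\bar\psi_sT_s(D)\Big\|_{L^2(\Pi_t)}\lesssim\sum\big(t^{-1/2}+t^{-1/4}|u_s|+t^{-c}|u_s|^2\big)\big(\eta_t|u_s|^2+|u_s|^{2+\beta}\big)\lesssim\eta_t\ell_t.$$

Multiplying (20) by $N^{-1}$ and solving, we obtain
$$NJ(D)=\bar G^{-1}\sum\bar\phi_s\epsilon_s+\bar G^{-1/2}g''+\mathrm{err},$$
where $g''$ is standard normal and $\|\mathrm{err}\|_{L^2(\Pi_t)}\lesssim\eta_t\ell_t$. Since $\|\bar G^{-1/2}\|\lesssim\ell_t$, the error changes both the mean and the covariance by $o(1)$. ∎

### Proof of Lemma 7

Steps 2 and 3 pass to a diffusion in logarithmic time and prove uniqueness through Hörmander's condition and the support theorem. Han (2026) used this strategy for TS with finitely many arms. Step 4 rests on the classical agreement between Bayesian and frequentist probabilities in invariant problems (Hora and Buehler, 1966). We use three published results.

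- **Convergence** (Kurtz and Protter, 1991, Theorem 5.4). Let $X_n=U_n+\int F(X_n(\tau-))\,dY_n$ with $F$ bounded and Lipschitz. Let $Y_n$ be a martingale plus a finite variation process, whose expected quadratic and total variations, respectively, are bounded in $n$ on compact intervals. If $(U_n,Y_n)\Rightarrow(U,Y)$, then $X_n$ converges in law to the solution of the limit equation. By stopping, this extends to locally Lipschitz $F$ on an open set, provided that the limit is continuous, does not explode and stays in that set.
- **Densities** (Ichihara and Kunita, 1974). Consider a diffusion with smooth coefficients. Suppose that its noise vector fields, together with their iterated brackets with each other and with the Stratonovich drift, span every tangent space. Then it has transition densities that are smooth in both endpoints.
- **Support** (Stroock and Varadhan, 1972). A diffusion with smooth coefficients stays, with positive probability, in any given tube around a path obtained by replacing the Stratonovich noise by a piecewise smooth control on a finite interval.

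**Step 1: tightness.** We have $|b_k|\le|R_0|+(\sum_{j\le k}\epsilon_j^2)^{1/2}$, so Lemma 3 applies to $Y_j=u_j-e_j$ with $T_k=\{1,\dots,k\}$. For a unit vector $v$, put $\lambda=v^\top\Sigma_kv$. Since $\Sigma_j$ increases with $j$, we have $v^\top\Sigma_{j-1}^{-1}v\ge1/\lambda$ for $j\le k$. Taking $a=v\cdot m_k$ gives
$$\sqrt\lambda\ge\sqrt{k/2}\,\Big(\frac1{4\sqrt\lambda}-\frac1k\Big)-o(k^{1/4}).$$
Hence $\Sigma_k\succeq(\sqrt k/6)I$ for all large $k$.

Let $q_k=k^{-1/2}\sum_{j\le k}|u_j|^2$ and $\bar\phi_j=(k^{-1/2},k^{-1/4}u_j)$. Put
$$A=\sum_{j\le k}\bar\phi_j\bar\phi_j^\top,\qquad\Xi=\sum_{j\le k}\bar\phi_j\epsilon_j,\qquad\bar G=A+\mathrm{diag}(0,k^{-1/2}I).$$
Integrate the exponential martingale against a Gaussian measure, as in Abbasi-Yadkori et al. (2011). This shows that
$$M_i=\det(I+2^iA)^{-1/2}\exp\big(\tfrac12\Xi^\top(2^{-i}I+A)^{-1}\Xi\big)$$
has mean at most one. So $L_k=\log(1+\sum_{i\ge1}2^{-i}M_i)$ also has mean at most one.

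The quadratic form of $\bar G$ at $(a_0,a)$ is $(a_0+k^{1/4}m_k\cdot a)^2+k^{-1/2}a^\top\Sigma_ka$, and $\sqrt k|m_k|^2\le q_k$. For large $k$ this gives $\bar G\succeq I/(12(1+q_k))$. Choose the least $i$ with $2^i\ge12(1+q_k)$, so that $2^{-i}I+A\preceq2\bar G$. Since $\operatorname{tr}A=1+q_k$,
$$(R_k-R_0)^\top\Sigma_k^{-1}(R_k-R_0)\le\Xi^\top\bar G^{-1}\Xi\le C(L_k+\log(2+q_k)).$$
Thus $\sqrt k|b_k|^2\le C(L_k+\log(2+q_k))$ for large $k$. Inserting this in (4), and using $q_j\le q_k\sqrt{k/j}$, we get
$$q_k\le o(1)+Ck^{-1/2}\sum_{j<k}j^{-1/2}\big(L_j+|g_{j+1}|^2+\log(2+q_j)\big)\le C\log(2+q_k)+O_P(1).$$
So $q_k$ is tight. The left side of (5) is therefore tight in the open state space on which $\Lambda\succ0$.

**Step 2: the diffusion limit.** At time $k=\lfloor n\tau\rfloor$, $\tau\ge1$, consider the rescaled sums
$$n^{-1/2}W_k,\qquad n^{-1/4}\Big(R_0+\sum u_j\epsilon_j\Big),\qquad n^{-3/4}\sum u_j,\qquad n^{-1/2}\Big(I+\sum u_ju_j^\top\Big).$$
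The quantities $n^{1/4}b_k$ and $n^{-1/2}\Sigma_k$ are smooth functions of these sums and of $k/n$. The contributions of $e_j$ vanish in probability, uniformly on compact intervals. For the second sum this holds because the contribution is a martingale with predictable variation $o(1)$. For the last two it follows from Cauchy–Schwarz and Step 1.

By (4), what remains is a stochastic integral equation driven by
$$n^{-1/2}\sum(\epsilon_j,\ g_j\epsilon_j)\qquad\text{and}\qquad n^{-1}\sum(1,\ g_j,\ g_jg_j^\top).$$
Their increments after time $n$ are independent of the state at time $n$. They converge to those of a standard Brownian motion $(W,B)$ and of $(\tau,0,\tau I)$. With $b=\Sigma^{-1}R$ and $\delta=b-m$, the limit equation is equivalent to
$$dR=\delta\,(dW-\tau^{-1}W\,d\tau)+\Sigma^{-1/2}dB,\qquad dm=\tau^{-1}\delta\,d\tau,\qquad d\Sigma=(\delta\delta^\top+\Sigma^{-1})\,d\tau.$$
Since $\Sigma$ increases, the equations for $(R,m)$ have linear growth as long as $W$ is bounded. There is thus no explosion, and the convergence theorem applies along any subsequence on which the initial state converges.

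Put $\tau=e^s$ and rescale as in (5). This gives a time-homogeneous diffusion $(w,b,m,\Lambda)$ with smooth coefficients, whose semigroup we denote by $\mathcal P_s$. The pair $(w,b)$ has the invertible noise matrix
$$\begin{pmatrix}1&0\\\Lambda^{-1}(b-m)&\Lambda^{-3/2}\end{pmatrix},$$
and the other coordinates obey
$$\dot m=b-\tfrac34m,\qquad\dot\Lambda=(b-m)(b-m)^\top+\Lambda^{-1}-\tfrac12\Lambda.\tag{21}$$
Given any subsequence of times $n$, extract a further one along which the states at times $\lfloor ne^j\rfloor$ converge in law for every $j\in\mathbb Z$. The limits $\pi_j$ form a tight family, and $\pi_{j+1}=\pi_j\mathcal P_1$.

**Step 3: uniqueness.** The noise fields span $\partial_w$ and all $\partial_{b_i}$ with smooth coefficients. Modulo these directions, (21) shows that the bracket of $\partial_{b_i}$ with the drift has $(m,\Lambda)$ components
$$\big(\mathbf e_i,\ \mathbf e_i(b-m)^\top+(b-m)\mathbf e_i^\top\big).$$
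A further bracket with $\partial_{b_j}$ gives $(0,\mathbf e_i\mathbf e_j^\top+\mathbf e_j\mathbf e_i^\top)$. These vectors span the tangent space, so the transition densities are continuous. In particular, the point $(0,0,0,\sqrt2I)$ has an open neighborhood $O$ on which $\mathcal P_1(z,\cdot)$ dominates a fixed nonzero measure.

Since the noise matrix is invertible, a control can move $(w,b)$ to zero in unit time and hold it there. Then $m$ decays exponentially. The matrix $E=\Lambda-\sqrt2I$ satisfies $\operatorname{tr}[E(\Lambda^{-1}-\Lambda/2)]\le-\frac12\|E\|_F^2$, so (21) gives $E\to0$, uniformly over compact sets of initial states.

By the support theorem, for each compact set $\mathcal K$ there is an integer $s$ with $\mathcal P_s(z,O)>0$ for all $z\in\mathcal K$. This function of $z$ is lower semicontinuous, so it is bounded below on $\mathcal K$. Hence the measures $\mathcal P_{s+1}(z,\cdot)$, $z\in\mathcal K$, dominate a common measure of some mass $\kappa>0$.

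Let $(\pi_j)$ and $(\pi_j')$ be two families obtained as in Step 2, possibly from different processes satisfying (4). Suppose that $a=\|\pi_0-\pi_0'\|_{\rm TV}>0$. Choose $\mathcal K$ to have mass at least $1-a/2$ under all these measures. For $j\le0$, the positive and negative parts of $\pi_j-\pi_j'$ each have mass at least $a$, and hence mass at least $a/2$ on $\mathcal K$. The distance therefore drops by at least $\kappa a/2$ in every $s+1$ steps before time zero. This is impossible, since it never exceeds one. So (5) holds, with the same limit for every process satisfying (4).

**Step 4: identification.** It now suffices to examine one such process. Let $\vartheta\sim N(0,I_d)$ and $y_k=\vartheta\cdot z_k+\epsilon_k$. An observer sees the $z_j$ and only the differences $y_j-y_1$, and draws $z_{k+1}$ from the resulting posterior of $\vartheta$. Put $u_k=z_k-\vartheta$ and $R_0=-\vartheta$. The likelihood is proportional to
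$$\exp\Big(-\frac12\sum_{j\le k}\big(y_j-\bar y_k-\vartheta\cdot(z_j-\bar z_k)\big)^2\Big),$$
where bars denote averages. The posterior is thus $N(\vartheta+b_k,\Sigma_k^{-1})$, and (4) holds with $e_k=0$.

Given the observations, $\Sigma_k^{1/2}b_k$ is standard normal. The matrix $\Sigma_k$ is observed. So is $b_k-m_k$, which equals the posterior mean minus $\bar z_k$. All these variables are functions of $\vartheta$, the $g_j$ and the differences $\epsilon_j-\epsilon_1$ for $j\le k$, and $W_k$ is independent of this collection.

Therefore $(k^{-1/2}W_k,\Sigma_k^{1/2}b_k)$ is standard normal and independent of $(\Sigma_k,b_k-m_k)$ for every $k$. Passing to the limit completes the proof. ∎
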